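# Long Descent Steps for Exact Penalty Functions in Optimal Control: A Sharp Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the steps needed to minimize the exact penalty function of Dem'yanov, Giannessi and Karelin for a differential equation on $[0,T]$ with one parameter and a convex reduced cost. The steps have length at most $R$ and may cross barriers, but the value at an iterate may never exceed an earlier value by more than $1$. Fix a dimension $n\ge7$ and a sufficiently large bound on the data. For large $T$, penalty parameter $\lambda\ge T^2$ and $1\le R\le\sqrt T$, the shortest such sequence has, in the worst case, $\exp\Theta\big(T\min\{1,R^{-2}\log\lambda\}\big)$ steps. We also construct problems in dimension eight for which every exact penalty parameter forces exponentially many steps, even if $R$ is $1-\varepsilon$ times the distance from the starting point to the solution. In these problems the bound on the data depends only on $\varepsilon$.

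**Key words:** Optimal control, Exact penalization, Descent methods, Lower bounds, Error-correcting codes.

**Mathematics Subject Classification (2020):** 49M37, 65K10, 90C60.

## 1. Introduction

An exact penalty function helps in computation only if the unconstrained problem it produces is not much harder than the original one. Dem'yanov, Giannessi and Karelin [1] optimize the parameters of a differential equation by taking the derivative of the trajectory as an unknown and penalizing the $L^2$ norm of the residual. They obtain exactness from a uniform rate of descent of the residual, and propose to apply methods of nonsmooth optimization to the resulting function. Verifiable conditions under which such penalties also preserve local minimizers and stationary points in a sublevel set were given in [2, 3]. We ask how many steps a descent method then needs.

Two obstacles are known. When the linearized dynamics grow at a regular exponential rate, the squared residual has an exponentially small Polyak–Łojasiewicz constant [4, 5]. Closer to our question, Jarre [6] showed that polygonal descent paths for a Chebyshev–Rosenbrock function, which penalizes a chaotic recursion, need exponentially many segments. Neither result excludes a fast method that steps across the ridges of the function. In Jarre's example the customary starting point $(-1,1,\dots,1)$ is only at distance $2$ from the minimizer.

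Here nothing is assumed about how a step is chosen or about the values between two iterates. In Section 2 we construct time-dependent systems whose approximate trajectories behave like an error-correcting code, so that long steps give no shortcuts. In Section 3 we deduce a lower bound on the number of steps and match it, up to a constant factor in the exponent, for $n\ge7$, $\lambda\ge T^2$ and $1\le R\le\sqrt T$ (Theorem 1). We then give problems with a strictly convex reduced cost in which, for every exact penalty parameter, a descent must either take exponentially many steps or contain a step almost as long as the whole distance to the solution (Theorem 2).

## 2. Systems of differential equations whose trajectories stay apart

Let $T$ be a positive integer, $x\in\mathbb R^n$, $A\in\mathbb R$. Consider the system

$$\dot x=f(x,A,t),\qquad x(0)=x_0,\qquad t\in[0,T],\tag{1}$$

where $f$, $\partial f/\partial x$, $\partial f/\partial A$ are continuous and, for some $L\ge1$,

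$$\left|\frac{\partial f}{\partial x}\right|\le L,\quad \left|\frac{\partial f}{\partial A}\right|\le L\quad\text{everywhere},\qquad |f|\le L\quad\text{for }|A|\le1.\tag{2}$$

Following [1], we work with pairs $y=[z,A]\in C[0,T]\times\mathbb R$. Their norm is $\|y\|=\max\{\|z\|,|A|\}$, where $\|z\|$ is the $L^2$ norm. To each pair correspond

$$x(t)=x_0+\int_0^tz(\tau)\,d\tau,\qquad r(t)=z(t)-f(x(t),A,t),\qquad \varphi(y)=\|r\|.\tag{3}$$

Denote by $y(A)$ the unique pair with parameter $A$ and $\varphi=0$, and by $x(t,A)$ its trajectory. Put

$$D:=\max_{|A|,|A'|\le1}\|y(A)-y(A')\|.$$

Fix $\eta\in(0,1)$. All constants in this section depend only on $\eta$, and $C$ may change from line to line.

Give $\mathbb R^2$ the maximum norm. For $u$ in the torus $\mathbb T=(\mathbb R/2\pi\mathbb Z)^2$, let $|u|$ be the least norm of a representative. Let $G$ consist of the four matrices

$$\begin{pmatrix}1&\pm5\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\\pm5&1\end{pmatrix}.$$

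They are automorphisms of $\mathbb T$ of norm $6$, and $G$ is closed under inversion.

LEMMA 1. *There exist $\rho,\kappa\in(0,1)$ and an integer $J$ with the following property. For every integer $K\ge1/\kappa$ one can choose $g_{j,k}\in G$, $1\le j\le J$, $1\le k\le K$, so that the products $P_{j,k}=g_{j,k}\cdots g_{j,1}$, $P_{j,0}=\mathrm{Id}$, satisfy*

$$\#\{(j,k):1\le j\le J,\ 0\le k<K,\ |P_{j,k}u|<\rho\}\le\eta JK\tag{4}$$

*for all $u\in\mathbb T$ with $|u|\ge e^{-\kappa K}$.*

*Proof.* Let $v\in\mathbb R^2$, $|v|=1$. By symmetry we may assume $|v_1|=1$. The two lower triangular matrices give $|gv|\ge4$. One of the upper triangular matrices gives $|gv|\ge1$, and the other gives $|gv|\ge1/6$. Thus for $s>0$

$$\frac14\sum_{g\in G}|gv|^{-s}\le\theta:=\frac{2\cdot4^{-s}+1+6^s}{4}.$$

At $s=0$ the right-hand side equals $1$ and has derivative $\frac14\log\frac6{16}<0$. Fix $s\in(0,1)$ with $\theta<1$.

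Put $V(u)=|u|^{-s}$ on $\mathbb T\setminus\{0\}$. If $|u|\le1/2$, the preceding estimate applies on the torus, because $6|u|<\pi$. Otherwise $|gu|\ge1/12$ for all $g\in G$. In both cases

$$\frac14\sum_{g\in G}V(gu)\le\theta V(u)+12.$$

Set

$$a=\log\frac2{1+\theta},\qquad\kappa=\frac{a\eta}{28},\qquad\rho=\frac12\kappa^{1/s},\qquad W=1+\kappa V.$$

The average of $W(gu)$ is at most $(1+12\kappa)(1+\theta\kappa V(u))$. Since $\kappa V(u)\ge1$ for $|u|\le2\rho$, we obtain

$$\frac14\sum_{g\in G}W(gu)\le W(u)\exp\big(12\kappa-a\mathbf 1_{\{|u|\le2\rho\}}\big).\tag{5}$$

Choose all $g_{j,k}$ independently and uniformly. Fix $u$ with $|u|\ge e^{-\kappa K}$, and let $Z_j$ be the number of $k\in\{0,\dots,K-1\}$ with $|P_{j,k}u|\le2\rho$. Apply (5) conditionally $K$ times. Since $W\ge1$ and $W(u)\le2e^{\kappa K}\le e^{2\kappa K}$, this gives

$$\mathbb E\,e^{aZ_j}\le W(u)e^{12\kappa K}\le e^{a\eta K/2}.$$

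By independence and Markov's inequality,

$$\mathbb P\{Z_1+\dots+Z_J>\eta JK\}\le e^{-a\eta JK/2}.\tag{6}$$

The set $\{|u|\ge e^{-\kappa K}\}$ contains a $\rho6^{-K}$-net of itself with at most $(8\cdot6^K/\rho)^2\le(48/\rho)^{2K}$ points. Take $J$ with $a\eta J>4\log(48/\rho)$. Then for some choice of the matrices the event in (6) occurs at no point of the net. If $u'$ is a net point within $\rho6^{-K}$ of $u$, then $|P_{j,k}u|<\rho$ implies $|P_{j,k}u'|\le2\rho$. This proves (4). □

Next we convert a separation $\rho$ into near orthogonality. Fix an integer $M$ with $(\pi/(M\rho))^2\le\eta$. Let $\mathcal Q$ be the list, with repetitions, of the $Q=M^4$ vectors $p-p'$, where $p,p'\in\{1,\dots,M\}^2$. Then

$$\frac1Q\sum_{q\in\mathcal Q}|e^{i(q,u)}-1|^2=2-2\Big|M^{-2}\sum_pe^{i(p,u)}\Big|^2.\tag{7}$$

This quantity never exceeds $2$. If $|u|\ge\rho$, it is at least $2(1-\eta)$, as one sees by summing the geometric progression in the larger coordinate of $u$.

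To realize these operations by differential equations, write $w=(\xi_1,\xi_2,\zeta)\in\mathbb C^3=\mathbb R^6$ and put

$$E(u)=(e^{iu_1},e^{iu_2},0),\qquad d(w)=\operatorname{dist}(w,E(\mathbb T)),\qquad U(w)=(\arg\xi_1,\arg\xi_2).$$

On $\{d\le1/2\}$ the map $U$ is smooth and Lipschitz, and $E(U(w))$ is the point of $E(\mathbb T)$ nearest to $w$. Fix a smooth real function $\beta_1$ supported in $(0,1/2)$ with $\int\beta_1=0$ and $\int\beta_1^2=1$.

LEMMA 2. *For each $g\in G$ and each $q\in\mathbb Z^2$ there are smooth time-dependent vector fields with compact support in $\mathbb C^3\times(0,1)$, called the move $g$ and the reading $q$, whose time-one maps $\Phi$ satisfy*

$$\Phi(E(u))=E(gu),\qquad d(\Phi(w))\le\tfrac12d(w)\quad\text{if }d(w)\text{ is small enough}.\tag{8}$$

*For a reading, $g=\mathrm{Id}$ in (8), and the solution starting at $E(u)$ has velocity $(0,0,\beta_1(t)e^{i(q,u)})$.*

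*Proof.* We interpret negative powers of $\xi_1,\xi_2$ as powers of their conjugates. For a reading, use on $(0,1/2)$ the equations

$$\dot\xi_1=\dot\xi_2=0,\qquad\dot\zeta=\beta_1(t)\xi_1^{q_1}\xi_2^{q_2}.$$

For the move $u\mapsto(u_1,u_2+\sigma u_1)$, $\sigma=\pm5$, perform successively

$$\zeta\leftarrow\zeta+\xi_2\xi_1^{\sigma},\qquad \xi_2\leftarrow\xi_2-\zeta\xi_1^{-\sigma},\qquad \xi_2\leftarrow\xi_2+\zeta,\qquad \zeta\leftarrow\zeta-\xi_2.$$

Each increment is independent of the coordinate being changed. It is therefore produced by a field equal to that increment times a nonnegative bump function of $t$ with integral $1$. Place the four bumps in successive subintervals of $(0,1/2)$. On $E(\mathbb T)$ the result is $(\xi_1,\xi_2\xi_1^\sigma,0)$, as required. The other two moves are symmetric.

All trajectories starting on $E(\mathbb T)$ stay in $\{|w|<2\}$, so we may cut the fields off outside this ball. The map at time $1/2$ preserves $E(\mathbb T)$ and has some Lipschitz constant $\Lambda\ge1$. Hence it multiplies $d$ by at most $\Lambda$.

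On $(1/2,1)$ use the field $\beta_2(t)(E(U(w))-w)$ for $d(w)\le1/4$, cut off within $\{d<1/2\}$. Here $\beta_2\ge0$ is a bump with integral $\log(2\Lambda)$. This field vanishes on $E(\mathbb T)$, and its flow divides $d$ by $2\Lambda$ on $\{d\le1/4\}$. Thus (8) holds. □

We call moves and readings *instructions*; each takes one unit of time. Let

$$H=\begin{pmatrix}1&5\\0&1\end{pmatrix}\begin{pmatrix}1&0\\5&1\end{pmatrix}=\begin{pmatrix}26&5\\5&1\end{pmatrix},\qquad h=\lfloor\kappa K/4\rfloor.$$

Note that $|H^h|\le36^h\le e^{\kappa K}$. Given an integer $\nu\ge1$, a *block* is the following sequence of instructions.

1. For each $j=1,\dots,J$ in turn:
   - for $k=0,\dots,K-1$, pass $\nu$ times through the list of readings $\mathcal Q$ and then make the move $g_{j,k+1}$;
   - afterwards make the moves $g_{j,K}^{-1},\dots,g_{j,1}^{-1}$.
2. Make $2h$ moves whose product is $H^h$.

A block contains $S=\nu QJK$ readings and at most $3JK$ moves.

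Let $B\ge1$ and $K\ge1/\kappa$ be integers with $BK\le c_0T$, where $0<c_0\le\eta/(J(Q+4))$. Take the largest $\nu$ for which $1+BJK(\nu Q+3)\le T$. By maximality,

$$BS\ge T-BJK(Q+4)\ge(1-\eta)T.\tag{9}$$

We now define a system for $x=(w,x_7)\in\mathbb R^7$ with $x_0=0$. Let $\beta_0\ge0$ be a smooth bump supported in $(0,1)$, symmetric about $1/2$, with integral $1$. On $[0,1]$ put

$$\dot w=\beta_0(t)E(\arctan A,0),\qquad \dot x_7=\beta_0(t)\sqrt{1+A^2}.\tag{10}$$

For $t\ge1$ put $\dot x_7=0$, and let $w$ undergo $B$ blocks, followed by readings $q=0$ until time $T$. The right-hand side is smooth. Only finitely many different fields are used, so (2) holds with $L$ depending only on $\eta$.

LEMMA 3. *There exist $c_0\in(0,1)$ and an integer $K_0$ such that, whenever $K\ge K_0$ and $BK\le c_0T$, this system has the following properties.*

*(a) $D^2\le(2+\eta)T$.*

*(b) Let $y_i=[z_i,A_i]$, $0\le i\le N$, satisfy $A_0=1$, $A_N\le1/2$ and*

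$$\sqrt T\,\varphi(y_i)\le e^{-5K},\qquad\|y_{i+1}-y_i\|\le(1-\eta)^2\sqrt{2T/B}.\tag{11}$$

*Then $N\ge e^{\kappa KB/2}$.*

*Proof.* (a) Exact trajectories have $w(t)\in E(\mathbb T)$ at integer times $t\ge1$. By (7), each pass through $\mathcal Q$ contributes at most $2Q$ to the squared distance between their derivatives. The final readings $q=0$ contribute nothing. There remain at most $1+3BJK$ unit intervals, each contributing at most $4L^2$. Their total is at most $\eta T$ if $c_0$ is small enough.

(b) We take $K_0\ge20/\kappa$ and increase it finitely many times below.

*Step 1: approximate trajectories.* Let $\sqrt T\varphi(y)\le e^{-5K}$. For integer $t$ put

$$\delta_t=\int_t^{t+1}|r(\tau)|\,d\tau,\qquad d_t=d(w(t)).$$

By the Cauchy–Schwarz inequality, $\sum\delta_t\le e^{-5K}$. From (10), (8) and Gronwall's inequality,

$$d_1\le\delta_0,\qquad d_{t+1}\le\tfrac12d_t+C\delta_t\quad(t\ge1),$$

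as long as $d_t$ is small. Induction shows that $d_t\le Ce^{-5K}$, so smallness persists when $K_0$ is large. Summation then gives $\sum_{t\ge1}d_t\le Ce^{-5K}$.

Put $u_t=U(w(t))$, and let $g_t$ be the matrix of the instruction on $[t,t+1]$. Gronwall's inequality also gives $|w(t+1)-E(g_tu_t)|\le C(d_t+\delta_t)$. Hence

$$|u_1-(\arctan A,0)|+\sum_{t=1}^{T-1}|u_{t+1}-g_tu_t|\le Ce^{-5K}.\tag{12}$$

Let $1=t_0<\dots<t_B$ be the endpoints of the blocks. For $t_b\le t\le t_{b+1}$ write $\Pi_t=g_{t-1}\cdots g_{t_b}$. After cancellation, $\Pi_t$ is a product of at most $K$ elements of $G$. An error made within the block is therefore multiplied, up to time $t$, by a matrix $\Pi_t\Pi_\tau^{-1}$ of norm at most $36^K\le e^{4K}$. Thus (12) implies

$$|u_t-\Pi_tu_{t_b}|\le Ce^{-K},\qquad t_b\le t\le t_{b+1}.\tag{13}$$

Suppose that $[t,t+1]$ carries the reading $q$. On this interval $w$ stays within $Ce^{-K}$ of the solution starting at $E(\Pi_tu_{t_b})$. By Lemma 2 and the Lipschitz continuity of the field,

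$$\big|\dot\zeta(\tau)-\beta_1(\tau-t)e^{i(q,\Pi_tu_{t_b})}\big|\le|r(\tau)|+Ce^{-K},\qquad t\le\tau\le t+1.\tag{14}$$

*Step 2: consecutive points.* Let $y,y'$ be consecutive points of the sequence, and put $\Delta_b=u_{t_b}-u'_{t_b}$. We claim that

$$|\Delta_b|<e^{-\kappa K},\qquad b=0,\dots,B-1.\tag{15}$$

Suppose this fails for some $b$. By (4) and (7), the sum of $|e^{i(q,\Pi_t\Delta_b)}-1|^2$ over the readings of that block is at least $2(1-\eta)^2S$. Apply (14) to $y$ and $y'$, and use the triangle inequality in $L^2$ on these $S$ intervals. For large $K_0$, with (9),

$$\|z-z'\|\ge\big(\sqrt2(1-\eta)-Ce^{-K}\big)\sqrt S>(1-\eta)^{3/2}\sqrt{2S}\ge(1-\eta)^2\sqrt{2T/B}.$$

This contradicts (11).

*Step 3: a slowly changing quantity.* By (12) and (13), for each $y$ as in Step 1 there are unique vectors $e_0,\dots,e_B\in\mathbb R^2$ of norm at most $1/100$ such that

$$v_0=(\arctan A,0)+e_0,\qquad v_b=H^hv_{b-1}+e_b\quad(1\le b\le B)$$

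are representatives of $u_{t_0},\dots,u_{t_B}$.

For consecutive points we have $|v_0-v'_0|\le\pi+1/50<2\pi-1$. By (15), the vector $v_0-v_0'$ is congruent modulo $2\pi\mathbb Z^2$ to a vector of norm less than $e^{-\kappa K}$, so it equals that vector. Since $|H^h|\le e^{\kappa K}$, it follows that $|v_1-v_1'|\le2$. Repeating this argument for $b=1,\dots,B-1$ gives $|v_B-v'_B|\le2$.

Let $\mu\in(26,27)$ be the larger eigenvalue of $H$, and let $\ell$ be the linear form with coefficients $\big(1,(\mu-26)/5\big)$. Then $\ell(Hv)=\mu\ell(v)$ and $|\ell(v)|\le2|v|$. Define

$$\alpha(y):=\mu^{-hB}\ell(v_B)=\arctan A+\sum_{b=0}^B\mu^{-hb}\ell(e_b).$$

We have $|\alpha(y)-\arctan A|\le0.04$, and one step changes $\alpha$ by at most $4\mu^{-hB}$. Since $\arctan1-\arctan\frac12>0.32$, we obtain $N\ge0.06\cdot26^{hB}$. Finally, $\kappa K\ge20$ gives $h\ge\kappa K/5$, and so

$$\log N\ge0.65\,\kappa KB-3\ge\kappa KB/2.\qquad\square$$

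The proof of (b) uses only the components $w$. Lemma 3 therefore remains true if we append uncoupled equations whose solutions do not depend on $A$.

## 3. Parametric optimization problems: the number of descent steps

Consider the problem of minimizing

$$\mathcal I(A)=\int_0^TF(x(t,A))\,dt.$$

In the notation (3), the penalty function of [1] is

$$\psi_\lambda(y)=\int_0^TF(x(t))\,dt+\lambda\varphi(y).\tag{16}$$

Let $\mathcal P(n,L,T)$ be the class of problems in which $f$ satisfies (2), $F$ is smooth with $|\nabla F|\le L$, and $\mathcal I$ is convex with a minimum at $A=0$. For such problems $\varphi$ is Lipschitz, as assumed in [1, Theorem 1], and $\psi_\lambda$ is Lipschitz and directionally differentiable. A point is *stationary* if all directional derivatives there are nonnegative.

A sequence $y_0,\dots,y_N$ will be called an *$R$-descent* if

$$y_0=y(1),\qquad\|y_{i+1}-y_i\|\le R,\qquad\psi_\lambda(y_j)\le\psi_\lambda(y_i)+1\quad(i<j).\tag{17}$$

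This includes the iterates of every monotone method that starts at $y(1)$ and takes steps of length at most $R$. For each problem take the least number of steps in an $R$-descent ending at $y(0)$. Let $\mathcal N(T,\lambda,R)$ be the supremum of these numbers over $\mathcal P(n,L,T)$.

We use two problems built on the system of Section 2. In problem $P_7$ we take $F=x_7$. In problem $P_8$ we append the equation

$$\dot x_8=\sin x_8,\qquad x_8(0)=0,$$

and take $F=x_7+\sin x_8$. In both cases (10) gives

$$\mathcal I(A)=\big(T-\tfrac12\big)\sqrt{1+A^2}.\tag{18}$$

After increasing $L$ by $1$, they belong to $\mathcal P(7,L,T)$ and $\mathcal P(8,L,T)$ respectively.

LEMMA 4. *The following statements hold for all sufficiently large $T$.*

*(a) If $\lambda\ge T^2$ in $P_7$, or $\lambda\ge2e^T$ in $P_8$, then $y(0)$ is the unique global minimizer and the only stationary point of $\psi_\lambda$.*

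*(b) If $y(0)$ is a local minimizer of $\psi_\lambda$ in $P_8$, then $\lambda\ge e^{T/2}$.*

*(c) In both problems, if $\lambda\ge T^2$ and $\psi_\lambda(y)\le\psi_\lambda(y(1))+T$, then $\sqrt T\varphi(y)\le\lambda^{-1/5}$.*

*Proof.* A pair $y$ is determined by $A$ and its residual $r$, and these can be prescribed freely. We have

$$\psi_\lambda(y)=\mathcal I(A)+\Gamma(r)+\lambda\|r\|,\qquad\Gamma(0)=0.\tag{19}$$

In $P_7$, the functional $\Gamma(r)=\int_0^T(T-t)r_7(t)\,dt$ has Lipschitz constant at most $T^{3/2}$. In $P_8$ we add $\int_0^T\sin x_8\,dt$, where $\dot x_8=\sin x_8+r_8$. By Gronwall's inequality this term has Lipschitz constant at most $e^T$.

(a) The Lipschitz constant $\gamma$ of $\Gamma$ is less than $\lambda$. Hence (18) and (19) show that $y(0)$ is the unique minimizer. For $y\ne y(0)$, let $y_s$ have parameter $(1-s)A$ and residual $(1-s)r$. By convexity of $\mathcal I$, for $0\le s\le1$,

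$$\psi_\lambda(y_s)-\psi_\lambda(y)\le-s\big[\mathcal I(A)-\mathcal I(0)+(\lambda-\gamma)\|r\|\big].$$

The bracket is positive. The curve $y_s$ is differentiable in $s$, by differentiable dependence of solutions on parameters. As $\psi_\lambda$ is Lipschitz, its derivative along the tangent at $s=0$ is negative.

(b) Put $\omega(t)=e^{T-t}-1$. Take $A=0$, $r_8=-s\omega$, and all other components of $r$ equal to zero. Linearizing the last equation gives, as $s\downarrow0$,

$$\psi_\lambda=\mathcal I(0)-s\|\omega\|^2+\lambda s\|\omega\|+o(s).$$

Thus $\lambda\ge\|\omega\|\ge e^{T-1}-1\ge e^{T/2}$.

(c) Since $T^{3/2}\le\lambda/2$, formula (19) gives $\psi_\lambda(y)\ge\mathcal I(0)-T+\lambda\varphi(y)/2$. Also $\mathcal I(1)-\mathcal I(0)\le T/2$. Therefore

$$\sqrt T\varphi(y)\le5T^{3/2}/\lambda\le5\lambda^{-1/4}\le\lambda^{-1/5}.\qquad\square$$

THEOREM 1. *There is an absolute constant $L_0$ with the following property. For all $n\ge7$ and $L\ge L_0$ there exist $c,C,T_0>0$ such that, for every integer $T\ge T_0$, every $\lambda\ge T^2$ and every $R\in[1,\sqrt T]$,*

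$$cT\min\Big\{1,\frac{\log\lambda}{R^2}\Big\}\le\log\mathcal N(T,\lambda,R)\le CT\min\Big\{1,\frac{\log\lambda}{R^2}\Big\}.\tag{20}$$

*The lower bound holds on a problem, depending on $T,\lambda,R$, for which $\psi_\lambda$ is exact and has only one stationary point. It already holds for reaching a parameter $A\le1/2$.*

*Proof. Lower bound.* Take $P_7$ with $\eta=1/10$, appending equations $\dot x_j=0$ if $n>7$. This leaves (19) and Lemma 4 unchanged. Put

$$R_1^2=\max\{R^2,K_0/c_0\},\qquad B=\lfloor T/R_1^2\rfloor,\qquad K=\Big\lfloor\min\Big\{c_0R_1^2,\frac{\log\lambda}{25}\Big\}\Big\rfloor.$$

For large $T$ we have $B\ge1$, $K\ge K_0$ and $BK\le c_0T$. By Lemma 4(c), every point of an $R$-descent satisfies $\sqrt T\varphi\le e^{-5K}$. Moreover,

$$R\le\sqrt{T/B}\le(1-\eta)^2\sqrt{2T/B}.$$

If the descent reaches $A\le1/2$ in $N$ steps, Lemma 3(b) yields

$$\log N\ge\frac{\kappa KB}2\ge\frac{\kappa T}8\min\Big\{c_0,\frac{\log\lambda}{25R_1^2}\Big\}.$$

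Since $R_1^2\le(K_0/c_0)R^2$, this is the required bound. Exactness and uniqueness of the stationary point follow from Lemma 4(a).

*Upper bound.* Take any problem in $\mathcal P(n,L,T)$. Constants now depend on $n$ and $L$. Adding a constant to $F$, we may assume $F(x_0)=0$.

By Gronwall's inequality, $A\mapsto y(A)$ has Lipschitz constant at most $N_0:=\lceil L\sqrt Te^{LT}\rceil$. The function $\mathcal I$ is nondecreasing on $[0,1]$. Hence

$$y(A_i),\qquad A_i=1-i/N_0,\qquad0\le i\le N_0,\tag{21}$$

is an $R$-descent with at most $e^{CT}$ steps. This settles the case $R^2\le\log\lambda$.

For $R^2>\log\lambda$ we shorten (21) by splicing trajectories. Put $p=\lceil16L^2T/R^2\rceil$ and $\tau_j=jT/p$. Then $2L\sqrt{T/p}\le R/2$. Also $T/p\ge1$ for large $T$, because $R^2>2\log T$.

The *signature* of $A\in[0,1]$ consists of $A$ and of the coordinates of

$$x(\tau_j,A)-x_0,\qquad\int_0^{\tau_j}F(x(t,A))\,dt\qquad(1\le j\le p),$$

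all rounded down to multiples of $\lambda^{-2}$. Before rounding, these numbers have modulus at most $L^2T^2$. There are therefore at most $\lambda^{Cp}$ signatures.

Suppose $A,A'$ have the same signature, and let $x,x'$ be their trajectories. By Gronwall's inequality,

$$|x-x'|+|\dot x-\dot x'|\le C\lambda^{-2}\quad\text{on }[\tau_j,\tau_j+1],\qquad0\le j<p.\tag{22}$$

Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $y^0=y(A)$, $y^p=y(A')$, and for $0<j<p$

$$x^j(t)=x(t)+\chi(t-\tau_j)\big(x'(t)-x(t)\big),\qquad y^j=[\dot x^j,A].$$

By (22) and $|A-A'|\le\lambda^{-2}$, the residual of $y^j$ is at most $C\lambda^{-2}$ pointwise. The costs of $x$ and $x'$ up to $\tau_j$ agree within $\lambda^{-2}$. Consequently, for large $T$,

$$|\psi_\lambda(y^j)-\mathcal I(A)|\le C\lambda^{-2}(1+\lambda\sqrt T)\le\tfrac12,\qquad0\le j\le p.\tag{23}$$

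The first component of $y^j$ lies within $C\lambda^{-2}$, in $L^2$, of the function equal to $\dot x'$ before $\tau_j$ and to $\dot x$ afterwards. Two consecutive functions of this kind differ on one interval of length $T/p$. Thus

$$\|y^j-y^{j-1}\|\le2L\sqrt{T/p}+C\lambda^{-2}\le R.$$

Now start at $i=0$ in (21). Pass in $p$ steps to $y(A_{i'})$, where $i'$ is the last index such that $A_{i'}$ has the signature of $A_i$. If $i'<N_0$, step to $y(A_{i'+1})$ and begin a new round there.

No signature is used in two rounds. By (23), the values in a round starting at $i$ are within $1/2$ of $\mathcal I(A_i)$, and these levels are nonincreasing. We have therefore obtained an $R$-descent to $y(0)$ with at most $(p+1)\lambda^{Cp}$ steps. Since $p\le17L^2T/R^2$, the upper bound follows. □

In particular, for $R=\sqrt T$ and $T^2\le\lambda\le e^T$, the worst-case number of steps lies between two fixed powers of $\lambda$. In the next result exactness itself forces $\lambda$ to be large, and the admissible step length is optimal up to the factor $1-\varepsilon$.

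THEOREM 2. *For every $\varepsilon\in(0,1)$ there exist $L,c,T_0>0$ such that, for every integer $T\ge T_0$, some problem in $\mathcal P(8,L,T)$ with reduced cost (18) has the following properties.*

*(a) For $\lambda\ge2e^T$ the function $\psi_\lambda$ is exact, and $y(0)$ is its only stationary point.*

*(b) We have $\sqrt T\le D\le2\sqrt T$, and the single step from $y(1)$ to $y(0)$ is a $D$-descent.*

*(c) For every $\lambda$ at which $y(0)$ is a local minimizer of $\psi_\lambda$, every $(1-\varepsilon)D$-descent reaching $A\le1/2$ has at least $e^{cT}$ steps.*

*Proof.* Choose $\eta\le1/10$ so small that $(1-\varepsilon)\sqrt{2+\eta}\le(1-\eta)^2\sqrt2$. Take $P_8$ with

$$B=1,\qquad K=\lfloor\min\{c_0,1/50\}\,T\rfloor.$$

Statement (a) is Lemma 4(a).

In (b), the upper bound follows from Lemma 3(a). If $D<\sqrt T$, the sequence $y(1),y(0)$ would contradict Lemma 3(b). This sequence is a $D$-descent by the definition of $D$.

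In (c), Lemma 4(b) gives $\lambda\ge e^{T/2}\ge T^2$. By Lemma 4(c), all iterates satisfy $\sqrt T\varphi\le e^{-T/10}\le e^{-5K}$. By Lemma 3(a) and the choice of $\eta$, their steps satisfy (11). Hence $N\ge e^{\kappa K/2}\ge e^{cT}$. □

*Remark 1.* Several tools used above come from elsewhere. Trajectories of chaotic maps were used as analog error-correcting codes by Chen and Wornell [7], and long curves with well separated folds by Vaishampayan and Costa [8]. The averaging inequality for $|u|^{-s}$ in Lemma 1 is of the kind used by Eskin and Margulis [9]. Erasing a register by undoing a computation is Bennett's device [10]. The function $\alpha$ is the usual shadowing coordinate of a hyperbolic toral automorphism, and the upper bound is a cut-and-paste argument of the type familiar from finite automata.

*Remark 2.* The lower bounds also allow steps of any length, provided their midpoints satisfy $\psi_\lambda\le\psi_\lambda(y(1))+T$. Indeed, Step 1 of Lemma 3 then applies to both endpoints and to the midpoint. At integer times $t\ge1$, for $j=1,2$,

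$$|\xi_j-\xi'_j|^2=2|\xi_j|^2+2|\xi_j'|^2-4\big|\tfrac12(\xi_j+\xi'_j)\big|^2\le Ce^{-5K}.$$

For large $K_0$ this gives (15) without Step 2. Thus polygonal descent paths of the kind considered in [6] are covered, as are mixtures of such segments with jumps of the permitted length.

*Remark 3.* By Lemma 4(c), the last condition of (17) can be weakened in both lower bounds to $\psi_\lambda(y_i)\le\psi_\lambda(y_0)+T$. More generally, Lemma 3 applies to any method that keeps the residual small. For example, replace $\lambda\varphi$ in (16) by Balakrishnan's smooth penalty $\lambda\varphi^2$ [11], with $\lambda\ge T^4$. In $P_7$ the iterates then satisfy $\lambda\varphi^2-T^{3/2}\varphi\le3T/2$, so $\sqrt T\varphi\le3\lambda^{-1/4}$. The lower bound for reaching $A\le1/2$ follows as before.

*Remark 4.* The upper bound in (20) asserts that a short sequence exists and uses the tolerance in (17). It does not provide an algorithm for finding the sequence. The lower bounds do not apply to single shooting, which may take a step of full length $D$ and minimizes (18) easily. Nor do they apply to methods that allow large residuals, for instance by starting with a small penalty parameter. The dimensions seven and eight are not claimed to be minimal.
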